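\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ci}{{\mathcal I}}
\newcommand{\cq}{{\mathcal Q}}
\newcommand{\bdry}{\mathsf{bdry}}
\newcommand{\intr}{\mathsf{int}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Statistical Verifiability from a Single Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In topological learning theory, the verifiable hypotheses are the open sets
\cite{kelly,baltag}. Genin and Kelly \cite{gk} showed that the same holds for
random samples, when probability measures carry the weak topology. Their proof
assembles a verifier from countably many elementary tests, and it draws on
several theorems about weak convergence. We give a short proof in which nothing
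has to be assembled. There is a distance that generates the weak topology, can
be estimated at the same rate in every world, and depends at each scale on only
finitely many events. An open hypothesis is verified by asserting it whenever it
includes a small ball around the observed frequencies. The proof needs only
inclusion--exclusion, Markov's inequality and the first Borel--Cantelli lemma.
The same balls also give the two companion theorems on learning in the limit.
\end{abstract}

\section{Verification from Propositional Information}

We begin with the propositional case \cite{kelly,baltag}, because the
statistical proof will imitate it. A {\em proposition}, or {\em hypothesis}, is
a subset $H$ of a set $W$ of possible worlds, and its negation is
$H^{\sf c}=W\setminus H$. An inquirer receives true propositions as information.
She {\em verifies} $H$ iff she never asserts $H$ when it is false, and asserts
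it from some stage onward when it is true.

\begin{example}
\label{balls}
Let $W$ be a metric space. Suppose that the information at stage $n$ is a ball
$C_n$ of radius $t_n$ containing the true world, where $t_n\to0$. Assert $H$ iff
$C_n\subseteq H$. That rule never errs, since the true world is in $C_n$. If $H$
is open and true, then $C_n\subseteq H$ for all large $n$, by the triangle
inequality. So one rule verifies every open hypothesis.
\end{example}

Our plan is to compute such balls from random samples. They will sometimes miss
the true world, but the chances of a miss will add up to no more than a
prescribed $\alpha$.

\section{Verification from Statistical Information}

The setting and terminology are those of \cite{gk}. The only addition is the
distance (\ref{distance}).

\subsection{Worlds and Samples}

The {\em sample space} $\Omega$ is a topological space with a countable basis
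$\ci$, and $W$ is a set of Borel probability measures on $\Omega$. In world
$\mu$, the observations $\omega_1,\omega_2,\ldots$ are independent with law
$\mu$. Write $\mu^n$ for the law of the first $n$ of them and $\mu^\infty$ for
the law of the whole sequence. The {\em boxes} $B_1\times\cdots\times B_n$ with
sides in $\ci$ are a countable basis for $\Omega^n$. The {\em frequency measure}
of a sample of size $n$ is
\[ f_n(A)=\frac1n\sum_{j=1}^n\one[\omega_j\in A]. \]

Call a Borel set {\em almost surely clopen in} a measure iff its boundary is
null for that measure. Call $\ci$ {\em almost surely clopen} iff each of its
members is almost surely clopen in each $\mu\in W$. Since
$\bdry(A^{\sf c})=\bdry(A)$ and $\bdry(A\cap B)\subseteq\bdry(A)\cup\bdry(B)$,
finite Boolean combinations of almost surely clopen sets are almost surely
clopen.

\begin{example}
Let $\Omega=\mathbb R$ and let $\ci$ consist of the open intervals with rational
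endpoints. Then $\ci$ is almost surely clopen whenever the measures in $W$ have
no atoms.
\end{example}

\subsection{Feasible Tests}

A {\em method} for samples of size $n$ is a measurable map $\lambda_n$ from
$\Omega^n$ to propositions. It is {\em feasible} iff the event $[\lambda_n=P]$
is almost surely clopen in $\mu^n$, for every proposition $P$ and every
$\mu\in W$. A {\em test of $H^{\sf c}$} is a method whose only possible outputs
are $H$, which rejects $H^{\sf c}$, and $W$, which suspends judgment.

\subsection{The Weak Topology}

A hypothesis $H$ is open in the {\em weak topology} iff each $\mu\in H$ has a
neighborhood
\begin{equation}
\label{nbhd}
\{\nu\in W: |\nu(R_i)-\mu(R_i)|<\epsilon\text{ for }i=1,\ldots,k\}
\end{equation}
included in $H$, where $\epsilon>0$ and $R_1,\ldots,R_k$ are almost surely
clopen in $\mu$.\footnote{These are the neighborhoods used in
\cite[Section 2.3]{gk}. For metrizable $\Omega$, they define the same topology
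as integration against bounded continuous functions
\cite[Appendix III]{bill68}.}

Let $A_1,A_2,\ldots$ list the finite intersections of members of $\ci$, with
repetitions allowed. For any Borel probability measures $\mu,\nu$ on $\Omega$,
whether or not they are in $W$, put
\begin{equation}
\label{distance}
d(\mu,\nu)=\sup_{i\geq1}\,2^{-i}\,|\mu(A_i)-\nu(A_i)|.
\end{equation}
Then $d$ is symmetric and satisfies the triangle inequality.

\begin{lemma}
\label{generates}
If $\ci$ is almost surely clopen, then $d$ generates the weak topology on $W$.
\end{lemma}

\section{Statistical Verifiability}

The following success criteria are from \cite[Section 3]{gk}. A sequence
$(\lambda_n)$ of feasible tests of $H^{\sf c}$ is an {\em $\alpha$-verifier in
chance} of $H$ iff
\begin{enumerate}
\item[SV1.] $\mu^n[\lambda_n=H]\leq\alpha$ for every $n$, whenever
$\mu\in H^{\sf c}$;
\item[SV2.] $\mu^n[\lambda_n=H]\to1$, whenever $\mu\in H$.
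\end{enumerate}
It is an {\em almost sure $\alpha$-verifier} of $H$ iff
\begin{enumerate}
\item[SV3.] $\sum_{n\geq1}\mu^n[\lambda_n=H]\leq\alpha$, whenever
$\mu\in H^{\sf c}$;
\item[SV4.] $\mu^\infty[\lambda_n=H\text{ for all large }n]=1$, whenever
$\mu\in H$.
\end{enumerate}

The limiting criteria drop the bound on error. A sequence of feasible methods is
a {\em limiting verifier in chance} of $H$ iff
\begin{enumerate}
\item in each $\mu\in H$, some $P\subseteq H$ has $\mu^n[\lambda_n=P]\to1$;
\item in each $\mu\in H^{\sf c}$, every $P\subseteq H$ has
$\mu^n[\lambda_n\neq P]\to1$.
\end{enumerate}
A {\em problem} $\cq$ is a partition of $W$ into countably many {\em answers},
and $\cq_\mu$ is the answer containing $\mu$. A sequence of feasible methods is
a {\em solution in chance} to $\cq$ iff $\mu^n[\lambda_n=\cq_\mu]\to1$ in each
$\mu\in W$. The {\em almost sure} versions of these two criteria require instead
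that, $\mu^\infty$-almost surely, the bracketed event occur for all large $n$.

\section{Results}

Throughout this section, $\Omega$ is metrizable and its countable basis $\ci$ is
almost surely clopen. Those are the assumptions of \cite{gk}, although the
proofs below make no use of metrizability. The main theorem is the following.

\begin{theorem}[Genin and Kelly]
\label{main}
For $H\subseteq W$, the following are equivalent:
\begin{enumerate}
\item $H$ has an $\alpha$-verifier in chance for some
$\alpha\in(0,1)$;\footnote{The statement in \cite{gk} has $\alpha>0$. The bound
$\alpha<1$ is tacit there, and it is necessary: for $\alpha\geq1$, the tests that
always output $H$ satisfy SV1 and SV2, whatever $H$ is.}
\item $H$ has an almost sure $\alpha$-verifier for every $\alpha>0$;
\item $H$ is open in the weak topology.
\end{enumerate}
\end{theorem}

The verifier in our proof is the rule of Example \ref{balls}. Given $\alpha>0$,
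define the {\em confidence ball}
\begin{equation}
\label{ball}
C_n=\{\nu\in W: d(f_n,\nu)\leq t_n\},\qquad
t_n=\Big(\frac{3}{\alpha\sqrt n}\Big)^{1/4},
\end{equation}
and assert $H$ iff $C_n\subseteq H$. The ball does not depend on $H$. Hence all
open hypotheses are verified at once, and the chance of ever asserting a false
one is at most $\alpha$.

The other two theorems of \cite[Section 4]{gk} follow from the same balls.

\begin{theorem}[Genin and Kelly]
\label{limiting}
For $H\subseteq W$, the following are equivalent:
\begin{enumerate}
\item $H$ has a limiting verifier in chance;
\item $H$ has a limiting almost sure verifier;
\item $H$ is a union of countably many weakly closed sets.
\end{enumerate}
\end{theorem}

\begin{theorem}[Genin and Kelly]
\label{solving}
For a problem $\cq$, the following are equivalent:
\begin{enumerate}
\item $\cq$ has a solution in chance;
\item $\cq$ has an almost sure solution;
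\item each answer is a union of countably many weakly closed sets.
\end{enumerate}
\end{theorem}

\section{Related Work}

The theorems are due to Genin and Kelly \cite{gk}, and only the proof is at
issue here. Their proof of Theorem \ref{main} first verifies the hypotheses
$\{\mu:\mu(A)>b\}$, using Hoeffding's inequality for SV3 and the strong law of
large numbers for SV4. It then constructs verifiers for finite conjunctions and
for countable disjunctions, checking feasibility, error and convergence again at
each level. It also imports three theorems from \cite{bill99}: the $\pi$-system
criterion for weak convergence, weak convergence of product measures, and
metrizability of the weak topology. Below, Lemma \ref{confidence} replaces the
three levels of construction, and Lemma \ref{continuity} replaces the three
imported theorems. The idea that verifiable hypotheses are open because
rejection probabilities are continuous is retained from \cite{gk}.

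Boeken, Skapinakis, Genin and Mooij \cite{boeken} build on \cite{gk} to obtain a
version for tests with open decision regions, with no assumption on boundaries.
They too represent an open hypothesis as a countable union of finite
intersections of sub-basic ones, and they pass from bounded to summable error by
a blocking argument. Ram and Ramdas \cite{ram} construct power-one tests of
weakly compact null hypotheses from Csisz\'ar's form of Sanov's theorem and a
countable subcover. Ramdas \cite{ramdas} characterizes power-one testability in
general, using a countable mixture of betting processes. The last two papers
impose no feasibility requirement. The results of these three papers are not
reproved here.

The ingredients of our argument are familiar. Asserting whatever a confidence
region entails rests on Neyman's theory of confidence sets \cite{neyman}, and
Dale \cite{dale} relates that practice to the topology of confirmation. Regions
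valid at all sample sizes at once go back to Darling and Robbins \cite{darling}.
Shrinking neighborhoods of an estimate are used to decide hypotheses in the
limit by Cover \cite{cover}, by Dembo and Peres \cite{dembo}, and recently, for
closed sets of mean vectors, by Zhao \cite{zhao}. The methods in Theorems
\ref{limiting} and \ref{solving} are of that kind. Lemma \ref{continuity} runs
the usual proof of the $\pi$-system criterion \cite[Theorem 2.2]{bill99}
directly in $\Omega^n$. The fourth-moment estimate in Lemma \ref{confidence} is
the one in Cantelli's proof of the strong law.

The nearest precedent for the test itself is due to Ryabko \cite{ryabko}. He
tests hypotheses about finite-alphabet ergodic processes by their distance from
the observed frequencies, where the distance is a weighted sum of discrepancies.
In (\ref{distance}) the sum is replaced by a supremum. As a result, all but
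finitely many $A_i$ are irrelevant to a ball of positive radius, and the test is
feasible however irregular $H$ may be.

\section{Conclusion}

This note reduces the characterization of statistical verifiability to the
propositional argument of Example \ref{balls}. The reduction depends on the
choice of distance. On the real line, for example, frequency measures converge
in the usual Prokhorov metric at no rate common to all worlds, as uniform
distributions on long intervals show. The distance (\ref{distance}) generates
the same topology and has such a rate. One sequence of confidence balls can
therefore serve as the inquirer's information for every hypothesis and every
problem.

\appendix
\section{Proofs and Lemmas}

\subsection{The Weak Topology}

\begin{lemma}
\label{continuity}
If $R\subseteq\Omega^n$ is almost surely clopen in $\mu^n$, then
$\nu\mapsto\nu^n(R)$ is $d$-continuous at $\mu$.
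\end{lemma}

\begin{proof}[Proof of Lemma \ref{continuity}]
Let $\epsilon>0$. The set $\intr(R)$ has the same $\mu^n$-measure as $R$ and is
a countable union of boxes. So some finite union of boxes $S\subseteq R$ has
$\mu^n(S)>\mu^n(R)-\epsilon$. A finite intersection of boxes is a product of
sets $A_i$. By inclusion--exclusion, $\nu^n(S)$ is therefore a polynomial in
finitely many of the $\nu(A_i)$, and so is $d$-continuous in $\nu$. Hence
\[ \nu^n(R)\geq\nu^n(S)>\mu^n(R)-\epsilon \]
for all $\nu$ near $\mu$. The same argument for $R^{\sf c}$ gives
$\nu^n(R)<\mu^n(R)+\epsilon$ for all $\nu$ near $\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{generates}]
By Lemma \ref{continuity} with $n=1$, each neighborhood (\ref{nbhd}) includes a
$d$-ball in $W$ around $\mu$. Conversely, the $A_i$ are almost surely clopen,
and the $d$-ball of radius $\epsilon$ around $\mu$ includes the neighborhood
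(\ref{nbhd}) with $R_i=A_i$ and $2^{-k}<\epsilon$.
\end{proof}

\subsection{Confidence Balls}

\begin{lemma}
\label{confidence}
Let $\ci$ be almost surely clopen, let $\alpha>0$, and define $C_n$ by
(\ref{ball}). Then:
\begin{enumerate}
\item[(a)] every proposition-valued function of $C_n$ is a feasible method;
\item[(b)] in each $\mu\in W$, $\sum_{n\geq1}\mu^n[\mu\notin C_n]\leq\alpha$;
\item[(c)] in each $\mu\in W$, almost surely, every weakly open $H\ni\mu$
satisfies $\mu\in C_n\subseteq H$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{confidence}]
(a) The $i$th term in (\ref{distance}) is at most $2^{-i}$. So $C_n$ is
determined by the finitely many events $[\omega_j\in A_i]$ with $j\leq n$ and
$2^{-i}>t_n$. Each of them is almost surely clopen in every $\mu^n$, since its
boundary lies in $[\omega_j\in\bdry(A_i)]$. Every event determined by $C_n$ is a
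finite Boolean combination of them, and so is almost surely clopen too.

(b) Fix $i$. The variables $Y_j=\one[\omega_j\in A_i]-\mu(A_i)$ are independent,
with mean zero and $|Y_j|\leq1$. In the expansion of $\E(Y_1+\cdots+Y_n)^4$, a
term vanishes unless its four indices are equal in pairs, which leaves at most
$3n^2$ terms. So $\E|f_n(A_i)-\mu(A_i)|^4\leq3/n^2$. Bounding a supremum by a
sum,
\[ \E\,d(f_n,\mu)^4\leq\sum_{i\geq1}16^{-i}\,\frac3{n^2}\leq\frac1{n^2}. \]
By Markov's inequality,
\[ \sum_{n\geq1}\mu^n[\mu\notin C_n]\leq\sum_{n\geq1}\frac1{n^2t_n^4}
=\frac\alpha3\sum_{n\geq1}n^{-3/2}\leq\alpha. \]

(c) By (b) and the Borel--Cantelli lemma, almost surely $\mu\in C_n$ for all
large $n$. For those $n$, every member of $C_n$ is within $2t_n$ of $\mu$. Since
$t_n\to0$, the claim follows from Lemma \ref{generates}.
\end{proof}

\subsection{Statistical Verifiability}

\begin{proof}[Proof of Theorem \ref{main}]
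1 implies 3. Let $(\lambda_n)$ satisfy SV1 and SV2 with $\alpha<1$. Then
\[ H=\bigcup_{n\geq1}\{\mu\in W:\mu^n[\lambda_n=H]>\alpha\}. \]
Each set in the union is weakly open, by feasibility and Lemmas
\ref{continuity} and \ref{generates}.

3 implies 2. Given $\alpha>0$, let $\lambda_n=H$ if $C_n\subseteq H$, and let
$\lambda_n=W$ otherwise. These tests are feasible by Lemma
\ref{confidence}(a). If $\mu\notin H$, then $\lambda_n=H$ entails
$\mu\notin C_n$, so (b) gives SV3. Since $H$ is open, (c) gives SV4.

2 implies 1. Take $\alpha=1/2$. SV3 entails SV1. SV4 entails SV2, since almost
sure convergence entails convergence in probability.
\end{proof}

\subsection{Learning in the Limit}

The proof of the main theorem is complete. In each of the remaining theorems, 2
implies 1 because almost sure convergence entails convergence in probability, so
we treat only the other two implications.

\begin{proof}[Proof of Theorem \ref{limiting}]
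1 implies 3. Let $(\lambda_n)$ be a limiting verifier in chance of $H$. Then $H$
is the union, over $m\geq1$ and $P\subseteq H$, of the sets
\[ F_{m,P}=\{\mu\in W:\mu^n[\lambda_n=P]\geq2/3\text{ for all }n\geq m\}, \]
which are closed by Lemmas \ref{continuity} and \ref{generates}. For fixed $m$,
they lie in the pairwise disjoint open sets $\{\mu:\mu^m[\lambda_m=P]>1/2\}$. By
Lemma \ref{generates}, $W$ has a countable basis, consisting of the finite
intersections of sets $\{\nu:a<\nu(A_i)<b\}$ with $a,b$ rational. So only
countably many $F_{m,P}$ are non-empty.

3 implies 2. Let $H=\bigcup_jF_j$ with each $F_j$ closed, and fix any
$\alpha>0$. Let $\lambda_n$ be the first $F_j$ that meets $C_n$, or $W$ if there
is none. That method is feasible by Lemma \ref{confidence}(a). Apply (c) to $W$
if $\mu\in F_j$, and to $F_j^{\sf c}$ otherwise. It follows that, almost surely
in $\mu$, for each $j$ and all large $n$,
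\[ C_n\text{ meets }F_j\quad\text{iff}\quad\mu\in F_j. \]
So if $\mu\in H$, the output settles on the first $F_j$ containing $\mu$. If
$\mu\notin H$, then each $F_j$ is output only finitely often, and the only other
possible output, $W$, is not a subset of $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{solving}]
1 implies 3. A solution in chance is a limiting verifier in chance of each
answer, so Theorem \ref{limiting} applies.

3 implies 2. List the closed pieces of all the answers in one sequence
$F_1,F_2,\ldots$. Output the answer that includes the first $F_j$ meeting $C_n$,
or $W$ if there is none. As in the preceding proof, the method is feasible, and
almost surely the selected piece settles on the first $F_j$ containing $\mu$.
From then on the output is $\cq_\mu$.
\end{proof}

\end{document}
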